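# MEMORY TRANSPORT REPLACES DEPTH: EXACT LIMITS OF DELTA NETWORKS ON UNBOUNDED STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillatory Delta Networks (ODN) move a delta-rule memory along planar orbits between writes. We determine what this transport adds on finite-state tasks. We study networks of any finite width in exact arithmetic, with polynomially Lipschitz tokenwise maps and write gates bounded away from the reflection value 2. Answers must have a fixed margin, and streams may have any length.

Without transport, a register that retains $n$ values and supports *undo* needs exactly $n$ layers, or at least $n-1$ if short convolutions are added. This applies to DeltaNet, Gated DeltaNet, and Kimi Delta Attention. One rotating head solves the same task.

For networks with bounded states, we classify the tasks that each transport permits. Static memories solve exactly the aperiodic (star-free) tasks. Circular orbits give exactly the solvable tasks, and the best long-run accuracy of $L$ such layers on random products in a finite group $G$ is $1/|G^{(L)}|$, where $G^{(L)}$ is the $L$th derived subgroup. Adding one elliptic orbit, however close to a circle, gives every finite-state task in two layers. This last transition occurs exactly where the transport becomes unstable under a repeated key at unit retention.

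## 1 INTRODUCTION

A delta-rule memory replaces the value stored under a key when that key is written again (Schlag et al., 2021; Yang et al., 2025; Kimi Team, 2025). Anonymous (2026) proposes to move the memory before each write, along circles in ODN-SO(2) and along learned area-preserving orbits in ODN-SL(2). That paper proves that one rotating head can keep values which one static head would overwrite. It also reports further empirical gains from learning the orbit geometry.

Two questions remain. First, a deep static network computes its own keys and could route repeated writes to separate addresses. How much depth does it need to match one transported head? Second, an elliptic orbit is a circular orbit in different coordinates. Can it compute anything that a circular orbit cannot?

Recall at a bounded lag does not settle the first question at unlimited precision, because one static scalar can hold many past values in its digits. We use a task in which the stream itself restores overwritten values. A *write* pushes a value onto a history of capacity $n$, and an *undo* returns to the preceding value.

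Our results assume the model of Section 3: polynomially Lipschitz tokenwise maps, write gates bounded away from 2, and a fixed output margin. The constructions use exact arithmetic, chosen initial states, and gates in the closed interval $[0,1]$.

Our contributions are:

- **The exact depth of undo.** A static network needs exactly $n$ layers to maintain this history on all streams, whatever its width. One ODN-SO(2) head suffices. The worst aperiodic task with $N$ states needs exactly $N-1$ static layers (Section 4.1).
- **The exact limit of circular orbits.** With bounded states, $L$ layers track random group products with optimal long-run accuracy $1/|G^{(L)}|$. Noncommuting erasures and independent clocks do not improve this value (Section 4.2).
- **A sharp threshold in the orbit geometry.** An oscillator lifts bounded networks beyond solvable tasks if and only if it can increase the norm of some state. One such oscillator, together with circular ones, gives every finite-state task in two layers (Section 4.3).

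Table 1: Finite-state tasks for bounded networks in the model of Section 3.

| Transport | Tasks solved at some depth | Layers for undo | Best long-run accuracy on $G$ |
|---|---|---|---|
| None | aperiodic | $n$ | $1/\lvert G\rvert$ |
| Circular | solvable | $1$ | $1/\lvert G^{(L)}\rvert$ |
| Circular and one expansive orbit | all | $1$ | $1$ for $L\ge2$ |

## 2 RELATED WORK

**Expressivity of gated recurrences.** Sarrof et al. (2024) characterize finite-precision recurrences with nonnegative diagonal gates by the star-free languages. Alsmann et al. (2026) refine this through temporal logic. Grazzi et al. (2025) show that positive eigenvalues prevent parity at finite precision, and that products of generalized Householder maps with reflections recognize all regular languages. Ran-Milo et al. (2024) separate real from complex time-invariant layers. Our lower bounds allow infinitely many states and noncommuting transitions.

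**Depth and state tracking.** The closest result to Theorem 2 is that of Shakerinava et al. (2026): $L$ complex diagonal layers at finite precision track exactly the groups of derived length at most $L$. Heo et al. (2026) give a Lie-algebraic account. Both arguments use commutativity within a layer, which fails for the delta rule. Zubić et al. (2026) prove a depth hierarchy under a bound on width and precision. Theorem 1 needs neither bound. Liu et al. (2023) study the saturating counter underlying our undo task for transformers.

**Sources of the methods.** Our nested words resemble those used for the dot-depth hierarchy (Brzozowski & Knast, 1978; Thomas, 1984). The added step makes them work for real-valued memories with arbitrarily slow modes. Our static upper bound adapts the set-refinement proof of the Krohn–Rhodes theorem (Zeiger, 1967). Theorem 2 uses relative eigenfunctions from ergodic theory (Zimmer, 1976; Furstenberg, 1977). Theorem 3 buffers one block while executing the preceding one, as in Peng et al. (2025) and Siems et al. (2025). It uses an expansive orbit in place of their negative eigenvalues.

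## 3 TRANSPORTED DELTA NETWORKS

### 3.1 From One Head to a General Layer

We use column vectors. An ODN head with scalar values computes

$$\bar S_t=\rho_tT_tS_{t-1},\qquad S_t=\bar S_t+\beta_tk_t\,(v_t-k_t^\top\bar S_t).\tag{1}$$

All our constructions use such heads, with $\rho_t=1$, $\beta_t\in[0,1]$, unit keys, and one clock per head.

The lower bounds allow more. Stack all heads and value columns of a layer into one vector $S$. At each token, the layer applies a transport $T_t$ and then a fixed number of *delta steps*

$$S\mapsto S+K^\top B\,(V-KS),\tag{2}$$

where $\|K\|\le1$ and $B$ is diagonal with entries in $[0,\bar\beta]$ for a fixed $\bar\beta<2$. Scalar and channel-wise retention are the case $K=I$, $V=0$. A layer is *static* if $T_t=I$. Static layers include the recurrences of DeltaNet, Gated DeltaNet, and Kimi Delta Attention.

The linear part of a delta step is $P=I-K^\top BK$. Expanding $\|Pz\|^2$ gives

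$$\|z\|^2-\|Pz\|^2\ \ge\ (2-\bar\beta)\|B^{1/2}Kz\|^2\ \ge\ (1-\bar\beta/2)\,\|BKz\|^2.\tag{3}$$

A delta step can therefore move a direction, or write along it, only if it also erases along it.

### 3.2 Lossy, Circular, and Expansive Orbits

The transport acts on each coordinate pair, or *oscillator*, by $\exp(\Delta_t(A-\sigma I))$, where

$$A=\omega\begin{bmatrix}\phi&-1+\psi\\1+\psi&-\phi\end{bmatrix},\qquad\varrho=\sqrt{\phi^2+\psi^2}.\tag{4}$$

The frequency $\omega>0$, the geometry $(\phi,\psi)$, and the guard rate $\sigma\ge0$ are fixed for each oscillator. We impose no frequency cap. The clock step $\Delta_t\ge0$ depends on the input. In the lower bounds, each oscillator may have its own clock, and some coordinates may be left untransported.

The symmetric part of $A$ has eigenvalues $\pm\omega\varrho$. We call an oscillator

- *circular* if $\sigma=\varrho=0$;
- *lossy* if $\sigma\ge\omega\varrho$ and $\sigma>0$;
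- *expansive* if $\sigma<\omega\varrho$.

ODN-SO(2) uses circular oscillators. The hyperbolic guard of ODN-SL(2) is $\sigma=\omega\sqrt{\max(\varrho^2-1,0)}$, so every noncircular oscillator of ODN-SL(2) is expansive.

### 3.3 Networks and Tasks

A network has $L\ge1$ layers with finite-dimensional states and arbitrary initial states. Its input $h^0_t$ embeds the token $x_t$. Layer $\ell$ computes its clocks and its coefficients $K,B,V$ from $h^{\ell-1}_t$, updates $S^\ell_t$, and emits $h^\ell_t=f_\ell(h^{\ell-1}_t,S^\ell_t)$.

Every tokenwise map $f$ is *polynomially Lipschitz*. For some scale $\Lambda\ge2$ and degree $c$,

$$\|f(0)\|\le\Lambda,\qquad\|f(y)-f(y')\|\le\Lambda\,(1+\|y\|+\|y'\|)^c\,\|y-y'\|.\tag{5}$$

We take $\Lambda$ to bound the embeddings and initial states as well. Condition (5) covers ordinary and gated MLPs of any size, sigmoid gates, and normalization with a positive stabilizing constant. A network is *bounded* if its states stay in one bounded set on all streams.

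A *task* is a minimal finite automaton with state set $Q$ and an integer label on each state. A network *solves* it if, on every stream and at every $t\ge1$, the scalar output $h^L_t$ is within $1/3$ of the current label. The task is *aperiodic* if every subgroup of its transition monoid is trivial. Equivalently, no word moves a state around a cycle of length greater than one. The task is *solvable* if every such subgroup is solvable.

## 4 WHAT EACH TRANSPORT CAN COMPUTE

This section states the results and explains their mechanisms. Full proofs are in Appendices A–C.

### 4.1 A Static Layer Buys One Level of Undo

The task $\mathrm{UNDO}_n$ maintains a list of at most $n$ values from $\{1,2\}$, initially empty. A write adds a value at the front and drops the oldest value if the list overflows. An undo removes the front value, if there is one. The label is the front value, or $0$ for an empty list. For $n=2$:

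| Input | write 1 | write 2 | write 1 | undo | undo |
|---|---|---|---|---|---|
| Label | 1 | 2 | 1 | 2 | 0 |

The task $\mathrm{EMPTY}_n$ asks only whether the list is empty. It has $n+1$ states.

**Theorem 1 (exact static depth).**

1. A task with $N\ge2$ states is solved by some static network if and only if it is aperiodic. In that case $N-1$ layers suffice.
2. The least depth of a static network solving $\mathrm{UNDO}_n$ is exactly $n$. The same holds for $\mathrm{EMPTY}_n$, so the bound in part 1 is sharp.
3. One head with $n$ circular oscillators solves both tasks.
4. Fix $L<n$, the state dimensions, the number of delta steps, $\bar\beta$, and $c$. There is a constant $C$ such that every such static network of scale $\Lambda$ errs on either task within $\Lambda^C$ tokens of some stream.

No bound on the states is assumed. The proof repeats a write–undo pair until every mode of the first layer has either been reset or remained almost untouched. By (3), the untouched modes have recorded almost nothing. An extra write or undo placed before this repetition is therefore hidden from the first layer.

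The two resulting blocks act as a new write and a new undo, on a history whose capacity is smaller by one. We then repeat the construction against the next layer.

Short convolutions of any fixed width, added to every layer, save at most one layer in total (Appendix A.4).

### 4.2 Circular Orbits Add One Abelian Factor per Layer

Let $x_1,x_2,\dots$ be independent uniform elements of a finite group $G$, and let $g_t=x_1\cdots x_t$. Give the elements of $G$ distinct integer labels. The *long-run accuracy* of a network is

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr\big(|h^L_t-\mathrm{label}(g_t)|\le1/3\big).$$

Write $G^{(0)}=G$ and $G^{(\ell+1)}=[G^{(\ell)},G^{(\ell)}]$.

**Theorem 2 (exact long-run accuracy).** Among bounded $L$-layer networks without expansive oscillators, the largest long-run accuracy is $1/|G^{(L)}|$. Circular heads attain it. If circular oscillators are also excluded, the largest long-run accuracy is $1/|G|$.

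For example, the optimum is $1/3$ on $S_3$ with one circular layer, and $1/60$ on $A_5$ at every depth.

The proof passes to a stationary regime and considers the part of a layer's state that the lower layers do not determine. Its norm cannot increase, so stationarity forces the norm to be constant. By (3), no erasure acts on that part. Only the commuting rotations remain.

### 4.3 One Expansive Orbit Gives Every Finite Automaton

An expansive oscillator invalidates the preceding argument. Let $u$ be a unit eigenvector of the symmetric part of $A$ with eigenvalue $\omega\varrho$. For small $\Delta>0$,

$$\lambda=\langle u,e^{\Delta(A-\sigma I)}u\rangle=1+\Delta(\omega\varrho-\sigma)+O(\Delta^2)>1.\tag{6}$$

Transport followed by a full erasure along the perpendicular direction $u^\perp$ maps $u$ to $\lambda u$. At unit retention, one repeated key thus causes exponential growth. Circular and lossy oscillators never increase the norm, so they admit no such growth.

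When the lower layer controls this gain, it exactly repays the losses of noncommuting erasures.

**Theorem 3 (one expansive orbit).** Fix any expansive oscillator. Every task is solved by a bounded two-layer network of heads (1) that contains this oscillator once and otherwise only circular oscillators.

**Corollary 4 (classification).** Bounded networks of unrestricted depth solve exactly

1. the aperiodic tasks, if only lossy oscillators or none are available;
2. the solvable tasks, if circular oscillators are available and expansive ones are not;
3. all tasks, if circular oscillators and one expansive oscillator are available.

## 5 CONSEQUENCES AND SCOPE

**Orbit geometry.** A change of coordinates turns an ellipse into a circle, but it also turns orthogonal erasures into oblique ones. This is why ODN-SL(2) is more expressive than ODN-SO(2). The least guard rate that prevents the growth in (6) at every clock step is $\sigma=\omega\varrho$. By Corollary 4, that guard also removes the ability of bounded networks to solve nonsolvable tasks.

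**Gates near their endpoints.** Theorem 1 also gives a separation for sigmoid gates. If the gates of the rotating head are within $\eta$ of their ideal values, its error after $t$ tokens is $O(t\eta\sqrt n)$, because its updates are nonexpansive. Logits of size $\Lambda$ therefore give it a horizon exponential in $\Lambda$. A static architecture with fewer than $n$ layers has only a polynomial horizon, although the exponent may be very large.

**Limitations.** The results concern representation on long streams. They do not address training or rounding noise. On streams of bounded length, one static layer of sufficiently large scale can store the whole input. Exact reflections ($\beta=2$) and purely additive writes lie outside (2). We do not know whether Theorem 2 holds without bounded states, and we do not determine the static depth of every individual aperiodic task.

## 6 CONCLUSION

In the model studied here, one rotating head maintains an undo history for which a static delta network needs one layer per retained value. For bounded networks, the three kinds of transport give the aperiodic, the solvable, and all finite-state tasks. The orbit geometries that provide the last step are exactly those that a repeated key can destabilize at unit retention.

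## REFERENCES

E. Alsmann, L. Noori, and M. Lange. On the Expressiveness of State Space Models via Temporal Logics. arXiv:2601.19467, 2026.

Anonymous. Oscillatory Delta Networks: Phase-Addressed Associative Memory. Submission to ICLR 2027, 2026.

C. S. Ballantine. Products of Positive Definite Matrices. III. *Journal of Algebra*, 10, 1968.

J. A. Brzozowski and R. Knast. The Dot-Depth Hierarchy of Star-Free Languages Is Infinite. *Journal of Computer and System Sciences*, 16, 1978.

H. Furstenberg. Ergodic Behavior of Diagonal Measures and a Theorem of Szemerédi on Arithmetic Progressions. *Journal d'Analyse Mathématique*, 31, 1977.

R. Grazzi, J. Siems, A. Zela, J. K. H. Franke, F. Hutter, and M. Pontil. Unlocking State-Tracking in Linear RNNs Through Negative Eigenvalues. *ICLR*, 2025.

G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, and B. L. Sabatini. Why Depth Matters in Parallelizable Sequence Models: A Lie Algebraic View. arXiv:2603.05573, 2026.

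Kimi Team. Kimi Linear: An Expressive, Efficient Attention Architecture. arXiv:2510.26692, 2025.

K. Krohn and J. Rhodes. Algebraic Theory of Machines. I. *Transactions of the American Mathematical Society*, 116, 1965.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers Learn Shortcuts to Automata. *ICLR*, 2023.

B. Peng et al. RWKV-7 "Goose" with Expressive Dynamic State Evolution. arXiv:2503.14456, 2025.

Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, and N. Cohen. Provable Benefits of Complex Parameterizations for Structured State Space Models. *NeurIPS*, 2024.

Y. Sarrof, Y. Veitsman, and M. Hahn. The Expressive Capacity of State Space Models: A Formal Language Perspective. *NeurIPS*, 2024.

I. Schlag, K. Irie, and J. Schmidhuber. Linear Transformers Are Secretly Fast Weight Programmers. *ICML*, 2021.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The Expressive Limits of Diagonal SSMs for State-Tracking. arXiv:2603.01959, 2026.

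J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, and R. Grazzi. DeltaProduct: Improving State-Tracking in Linear RNNs via Householder Products. *NeurIPS*, 2025.

W. Thomas. An Application of the Ehrenfeucht–Fraïssé Game in Formal Language Theory. *Mémoires de la Société Mathématique de France*, 16, 1984.

S. Yang, J. Kautz, and A. Hatamizadeh. Gated Delta Networks: Improving Mamba2 with Delta Rule. *ICLR*, 2025.

H. P. Zeiger. Cascade Synthesis of Finite-State Machines. *Information and Control*, 10, 1967.

R. J. Zimmer. Extensions of Ergodic Group Actions. *Illinois Journal of Mathematics*, 20, 1976.

N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. On the Expressive Power and Limitations of Multi-Layer SSMs. arXiv:2604.14501, 2026.

## A PROOFS FOR STATIC NETWORKS AND UNDO

### A.1 Setting and Polynomial Sensitivity

Consider a sequence of static networks indexed by integers $i\to\infty$. Network $i$ has scale at most $i$. The depth, state dimensions, number of delta steps, $\bar\beta$, and $c$ are fixed. A single network is the case of a constant sequence.

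A quantity depending on $i$ is *moderate* if it is $O(i^\kappa)$ for some $\kappa$, and *negligible* if it is $O(i^{-\kappa})$ for every $\kappa$. For quantities along a word, these bounds are uniform over positions. We write $\approx$ for a negligible difference. A moderate multiple of a negligible quantity is negligible, and so is its square root.

**Proposition 5 (polynomial sensitivity).** There is a constant $C_0$, depending only on the fixed parameters, with the following property. Let $R\ge\Lambda$, and read a word of length at most $R$ from starting states of norm at most $R$. Then all states, outputs, and step coefficients have norm at most $R^{C_0}$ and are $R^{C_0}$-Lipschitz functions of the starting states.

*Proof.* Induct on the layers. If the inputs to a layer satisfy such bounds, then by (5) so do its coefficients, with a larger exponent.

By (3), each delta step has a nonexpansive linear part. The state norm is therefore at most its initial value plus the sum of the offset norms. For two runs, each step increases the distance between states by at most the difference of the offsets, plus the difference of the linear parts times the state norm. There are $O(R)$ steps, so both sums have polynomial bounds. Applying (5) to the output map completes the induction. □

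### A.2 Nested Blocks

Given words $p_0,a_0,b_0$, with $a_0,b_0$ nonempty, and positive integers $m_\ell$, define

$$e_\ell=(a_\ell b_\ell)^{m_\ell},\qquad p_{\ell+1}=p_\ell e_\ell,\qquad a_{\ell+1}=a_\ell e_\ell,\qquad b_{\ell+1}=b_\ell e_\ell.\tag{7}$$

**Proposition 6 (hiding a block from each layer).** Fix $p_0,a_0,b_0$ and an integer $M\ge1$. After passing to a subsequence, there are moderate positive multiples $m_0,\dots,m_{L-1}$ of $M$ with the following property. For every $\ell\le L$, the states of the first $\ell$ layers after $p_\ell$, $p_\ell a_\ell$, and $p_\ell b_\ell$ differ negligibly.

*Proof.* The claim is empty for $\ell=0$. Assume it for $\ell<L$. Let $s$ collect the states of the first $\ell$ layers after $p_\ell$, and let $S^*$ be the state of layer $\ell+1$ at that time. Both are moderate.

*Reduction to two affine maps.* Write $F_w$ for the action of a word $w$ on the first $\ell$ layers. Let $w=w_1\cdots w_r$ be a concatenation of moderately many blocks from $\{a_\ell,b_\ell\}$. Then

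$$F_w(s)-s=\sum_{j=1}^r\Big(F_{w_{j+1}\cdots w_r}\big(F_{w_j}(s)\big)-F_{w_{j+1}\cdots w_r}(s)\Big)\approx0$$

by the induction hypothesis and Proposition 5. So the lower layers begin every block negligibly far from $s$.

Let $X$ and $Y$ be the affine maps that layer $\ell+1$ applies during $a_\ell$ and $b_\ell$ when the lower layers start exactly at $s$. Along $w$, its actual coefficients differ negligibly from these reference coefficients. The steps are nonexpansive, and both their number and the states are moderate. Hence, up to negligible error, the layer applies the corresponding composition of $X$ and $Y$.

*Separation of time scales.* The map $E=Y\circ X$ consists of moderately many delta steps, with coefficients $K_j,B_j,V_j$. Its linear part is $W=P_J\cdots P_1$. Pass to a subsequence along which $\log(1-s_r)/\log i$ converges in $[-\infty,0]$ for each ordered singular value $s_r$ of $W$. This is possible because the dimension is fixed.

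Let $\Pi$ project orthogonally onto the right singular vectors whose limit is $-\infty$. For some integer $\kappa\ge1$ and all large $i$,

$$\|W(I-\Pi)\|\le1-i^{-\kappa}.\tag{8}$$

*The slow modes record nothing.* Let $z$ be a unit vector in the range of $\Pi$, and set $z_j=P_j\cdots P_1z$. The total loss $1-\|Wz\|^2$ is negligible. By (3), every $B_jK_jz_{j-1}$ is negligible, so $z_j\approx z$ for all $j$. Therefore

$$B_jK_j\Pi\approx0\quad\text{for all }j.\tag{9}$$

Step $j$ changes $\Pi S$ by $(B_jK_j\Pi)^\top(V_j-K_jS)$, which is negligible for moderate $S$. It follows that, after $p_\ell w$, the state $S$ of layer $\ell+1$ satisfies $\Pi S\approx\Pi S^*$.

*The other modes are reset.* Each $P_j$ is symmetric, so (9) gives $W\Pi\approx\Pi\approx\Pi W$. Thus

$$W\approx\Pi+(I-\Pi)W(I-\Pi),$$

and both sides are contractions. Put $m_\ell=Mi^{\kappa+1}$. Taking powers and using (8) gives $W^{m_\ell}\approx\Pi$. Consequently

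$$E^{m_\ell}(S)-E^{m_\ell}(S^*)=W^{m_\ell}(S-S^*)\approx0.$$

So, up to negligible error, the first $\ell+1$ layers have the same states after every word $p_\ell we_\ell$ with $w$ as above. The words $p_{\ell+1}$, $p_{\ell+1}a_{\ell+1}$, and $p_{\ell+1}b_{\ell+1}$ all have this form. □

Since $L\ge1$, the words $p_L$ and $p_La_L$ end in the same token. Their network outputs therefore differ negligibly. By Proposition 5, this remains true after appending any fixed word.

### A.3 Proof of Theorem 1

**The lower bound in part 2.** Let $a_0$ be a write, $b_0$ an undo, and $p_0$ the empty word. We claim that, for $0\le\ell\le n$, the blocks act on the list length $y$ by

$$a_\ell:\ y\mapsto\min(y+1,\,n-\ell),\qquad b_\ell:\ y\mapsto\min(\max(y-1,0),\,n-\ell).\tag{10}$$

This holds for $\ell=0$. If it holds for some $\ell<n$, then reading $a_\ell b_\ell$ sends $y$ to $\min(y,n-\ell-1)$. This map is idempotent, so $e_\ell$ has the same action. Equation (7) now gives (10) for $\ell+1$.

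If $L<n$, the list is therefore empty after $p_L$ and has one element after $p_La_L$. Correct outputs must differ by at least $1/3$, which contradicts Proposition 6.

**Part 4.** Suppose no such $C$ exists. Then for every $j$ there is a network of some scale $\Lambda_j\ge2$ that is correct up to length $\Lambda_j^{j^2}$. Index it by $i=\lceil\Lambda_j^j\rceil$, passing to an increasing subsequence. These networks are eventually correct on any sequence of words of moderate length. The preceding contradiction applies to them.

**Necessity in part 1.** Suppose a word $u$ has a cycle of length greater than one. Choose $p_0$ to reach a state on that cycle, and take $a_0=b_0=u$ and $M=N!$. Then $p_L$ also reaches the cycle, and $a_L=u^k$ with

$$k=\prod_{\ell<L}(1+2m_\ell)\equiv1\pmod{N!}.$$

Thus $p_L$ and $p_La_L$ reach different automaton states. By minimality, one of finitely many fixed suffixes gives these states different labels. This contradicts Proposition 6.

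**An event log.** The static upper bounds use one scalar head per layer. Suppose the layer's input identifies certain tokens as *events* and gives each a label $v\in\{1,\dots,m\}$. Start from $S=0$. Use $\beta=0$ away from events, and write $v$ with $\beta=1-1/(2m+1)$ at an event.

Then $S/\beta$ lists the event labels, most recent first, as digits in base $2m+1$. Every digit is at most $m$. Hence, for fixed $r$, states with different lists of the last $r$ labels are separated by a positive distance. A piecewise linear map recovers these labels, with $0$ for a missing event. The head is bounded.

**The upper bound in part 2.** Run histories of capacities $0,1,\dots,n$ on the same stream. History $j$ consists of history $j-1$ followed by at most one extra value. The extra value changes in only two cases:

- A write overflows history $j-1$. The dropped value becomes the extra value.
- An undo finds history $j-1$ empty. The extra value is cleared.

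For capacity zero, a write drops the value just written.

Layer $j$ receives the token and the previous and current contents of history $j-1$. It logs these two kinds of events, labeled by the new extra value or by a symbol for clearing. The last two events determine the previous and current extra values. The layer can therefore emit the token and the previous and current contents of history $j$. After $n$ layers, both tasks are solved.

**Sufficiency in part 1.** Let $q_t$ be the automaton state, and write $Ux$ for the image of $U\subseteq Q$ under the token $x$. Set $U_0(t)=Q$. For $0\le j\le N-2$, set $U_{j+1}(0)=\{q_0\}$ and

$$U_{j+1}(t)=\begin{cases}U_j(t-1)x_t,&\text{if }|U_j(t-1)x_t|<N-j,\\U_{j+1}(t-1)x_t,&\text{otherwise.}\end{cases}$$

Call the first case a *reset*. Induction on $j$ and $t$ gives

$$q_t\in U_j(t),\quad|U_j(t)|\le N-j,\quad U_j(t-1)x_t\subseteq U_j(t),\quad U_{j+1}(t)\subseteq U_j(t).$$

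In particular, $U_{N-1}(t)=\{q_t\}$. It remains to compute $U_{j+1}$ from $U_j$ with one layer.

Form the graph on subsets of size $N-j$, with an edge $U\to Ux$ whenever $|Ux|=|U|$. Between resets, $U_j$ follows a path in this graph. Each edge is a bijection between subsets, and $U_{j+1}$ is carried along by these bijections.

A closed path permutes its starting set, so by aperiodicity it acts as the identity. Two paths with the same endpoints inside a strongly connected component therefore induce the same bijection, as one sees by appending a common return path. Any path changes component fewer than $2^N$ times.

Log the resets and the component changes, labeling an event at time $t$ by $(U_j(t-1),x_t,U_j(t))$. The last $2^N+2$ events, together with the current triple, determine $U_{j+1}(t)$ and $U_{j+1}(t-1)$. Before the first reset, use the known sets at time zero. This takes $N-1$ layers in total.

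**Part 3.** Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and use frequencies $2\pi r/n$ for $r=1,\dots,n$. Let $u_j$ be the vector $(1,\dots,1)/\sqrt n$ transported for time $j$. The vectors $u_0,\dots,u_{n-1}$ are orthonormal, and $u_{j+n}=u_j$. This is a cyclic version of the addresses in Proposition 3 of Anonymous (2026).

Store the list as $\sum_{j<n}v_ju_j$, with zeros in unused positions. For a write, use $\Delta=1$, key $u_0$, gate $1$, and the new value. For an undo, use $\Delta=n-1$, key $u_{n-1}$, gate $1$, and value $0$. Both operations update the list correctly, and the query $u_0$ returns its label. □

### A.4 Short Convolutions

Suppose each layer may also use its preceding $w$ inputs, for a fixed $w\ge1$. Include the last $w$ values of $h^0,\dots,h^\ell$ among the data compared at level $\ell$ of Proposition 6. Proposition 5 is unchanged.

Let $a$ be a write and $b$ an undo, and start from

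$$p_0=(ab)^w,\qquad a_0=a(ab)^w,\qquad b_0=b(ab)^w.$$

These words have the same last $w$ tokens, which gives the base case. In the induction step, take $M=1$ and increase $m_\ell$ by $w$. The final $w$ repetitions then start from negligibly different states, so the last $w$ outputs agree up to negligible error.

The starting blocks act as level one in (10). The contradiction therefore holds whenever $L+1<n$, and at least $n-1$ layers are needed.

## B PROOFS FOR CIRCULAR ORBITS

### B.1 Passing to a Stationary Regime

Take a bounded network and a sequence of horizons along which its average accuracy tends to its long-run accuracy. Average over time shifts the law of the process $(x_t,g_t,S^1_t,\dots,S^L_t)$, extended arbitrarily to negative times. The process takes values in a compact set, so a subsequence converges weakly to a stationary two-sided process.

The recurrences hold in the limit because the tokenwise maps are continuous. The variables $g_t$ remain independent and uniform, with $x_t=g_{t-1}^{-1}g_t$. Correctness at time zero is a closed event, so its limiting probability is at least the long-run accuracy.

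The law of $(g_t)$ is ergodic, so almost every ergodic component of the limit has this same marginal. It suffices to bound the probability of correctness in each such component. We therefore assume that the whole process is ergodic.

Let $\mathcal F_\ell$ be generated by the tokens and the states of the first $\ell$ layers at all times. These $\sigma$-algebras are shift-invariant. Multiplying every $g_t$ on the left by one group element preserves both the law of $(g_t)$ and the tokens. Hence $g_0$ is uniform given $\mathcal F_0$.

### B.2 Only Phases Survive

**Proposition 7 (the undetermined state is never erased).** Suppose layer $\ell$ has no expansive oscillator, and let

$$Z_t=S^\ell_t-\mathbb E[S^\ell_t\mid\mathcal F_{\ell-1}].$$

Almost surely, $Z_t$ is obtained from $Z_{t-1}$ by rotating each circular oscillator through its angle $\omega\Delta_t$ and fixing all other coordinates. If the layer has no circular oscillator, then $\mathcal F_\ell=\mathcal F_{\ell-1}$ up to null sets.

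*Proof.* The coefficients of the layer are $\mathcal F_{\ell-1}$-measurable. Subtracting conditional expectations cancels the offsets, so $Z_t$ is the image of $Z_{t-1}$ under the transport and the linear parts of the delta steps.

All these maps are contractions, so $\|Z_t\|\le\|Z_{t-1}\|$. The two sides have the same finite expectation, and hence they are equal almost surely. Every intermediate step, and every transport block, thus preserves the norm of the vector it acts on. By (3), the delta steps fix their vectors.

It remains to show that a lossy oscillator strictly contracts every nonzero vector when $\Delta>0$. This is immediate if $\sigma>\omega\varrho$. If $\sigma=\omega\varrho>0$, the derivative of the squared norm vanishes only on the line spanned by the top eigenvector $u$ of the symmetric part of $A$. No nonzero trajectory stays on that line for a positive time, because $(A-\sigma I)u$ is nonzero and perpendicular to $u$. So in each lossy block, either $\Delta_t=0$ or the block of $Z_{t-1}$ is zero. In both cases the block is unchanged.

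Without circular oscillators, $Z_t$ is constant in time. By ergodicity it is deterministic, and its mean is zero. So $S^\ell_t$ is $\mathcal F_{\ell-1}$-measurable. □

**Proposition 8 (one derived subgroup per layer).** Suppose layer $\ell$ has no expansive oscillator. If the conditional law of $g_0$ given $\mathcal F_{\ell-1}$ is invariant under left multiplication by a subgroup $H$, then its conditional law given $\mathcal F_\ell$ is invariant under left multiplication by $[H,H]$.

*Proof.* Regard each circular block of $Z_t$ as a complex number. Let $\chi_t$ be a monomial in these numbers, their conjugates, and the remaining coordinates. By Proposition 7, $\chi_t=\zeta_t\chi_{t-1}$, where $|\zeta_t|=1$ and $\zeta_t$ is $\mathcal F_{\ell-1}$-measurable. Define

$$\varphi_t(g)=\mathbb E\big[\chi_t\,\mathbf 1\{g_t=g\}\mid\mathcal F_{\ell-1}\big].$$

Then $\varphi_t(gx_t)=\zeta_t\varphi_{t-1}(g)$. For each $h\in H$, the stationary sequence $\varphi_t(hg_t)\overline{\varphi_t(g_t)}$ is therefore constant in time. By ergodicity it equals a deterministic constant $c_h$.

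Let $\Omega\subseteq G$ be the support of the conditional law of $g_0$ given $\mathcal F_{\ell-1}$. Almost surely, $\Omega$ is left $H$-invariant, $\varphi_0$ vanishes outside $\Omega$, and

$$\varphi_0(hg)\overline{\varphi_0(g)}=c_h\qquad(g\in\Omega,\ h\in H).$$

If $c_1=0$, then $\varphi_0=0$. Otherwise $\varphi_0(hg)=(c_h/c_1)\varphi_0(g)$ for all $g$, so $h\mapsto c_h/c_1$ is a homomorphism into $\mathbb C^\times$. In either case,

$$\varphi_0(hg)=\varphi_0(g)\qquad\text{for all }g\in G,\ h\in[H,H].$$

For such $g$ and $h$, the variable $\mathbf 1\{g_0=hg\}-\mathbf 1\{g_0=g\}$ is thus orthogonal to every product of a monomial $\chi_0$ and a bounded $\mathcal F_{\ell-1}$-measurable variable.

By Proposition 7, $\mathcal F_\ell$ is generated by $\mathcal F_{\ell-1}$ and the bounded vector $Z_0$. By the Stone–Weierstrass theorem, these products span a dense subspace of $L^2(\mathcal F_\ell)$. The two indicators therefore have the same conditional expectation given $\mathcal F_\ell$. □

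### B.3 Proof of Theorem 2

By Proposition 8, the conditional law of $g_0$ given $\mathcal F_L$ is left $G^{(L)}$-invariant. Every element thus has conditional probability at most $1/|G^{(L)}|$. The output is $\mathcal F_L$-measurable and is within $1/3$ of at most one label. This proves the upper bound.

Without circular oscillators, $\mathcal F_L=\mathcal F_0$ and the bound becomes $1/|G|$. A constant answer attains it.

To attain $1/|G^{(L)}|$, use the standard cascade for the derived series. Suppose the first $\ell$ layers emit $x_t$ and the coset $\bar g_t=g_tG^{(\ell)}$. These also determine $\bar g_{t-1}$. Choose coset representatives $\tau$ and write $g_t=y_t\tau(\bar g_t)$ with $y_t\in G^{(\ell)}$. Then

$$y_t=y_{t-1}\cdot\tau(\bar g_{t-1})\,x_t\,\tau(\bar g_t)^{-1}.$$

The increment is known to the next layer, and $G^{(\ell)}/G^{(\ell+1)}$ is a product of cyclic groups. Track each cyclic factor with one circular head, using a nonzero initial state, $\beta=0$, and a clock step equal to the increment. This determines $g_tG^{(\ell+1)}$.

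After $L$ layers, output a fixed representative of $g_tG^{(L)}$. Since $g_t$ is uniform, this answer is correct with probability $1/|G^{(L)}|$. The network reaches only finitely many states, so its tokenwise maps can be chosen Lipschitz. □

## C PROOFS FOR EXPANSIVE ORBITS AND THE CLASSIFICATION

### C.1 Exact Linear Maps from One Expansive Orbit

Fix $u$, $\Delta$, and $\lambda>1$ as in (6). Use a head with state space $\mathbb R^2\oplus\mathbb R^{2m}$. The first summand is the expansive oscillator. The second consists of circular oscillators of frequency $2\pi/\Delta$. The clock takes only the values $0$ and $\Delta$, so transport fixes the second summand. All written values are zero. A *routine* is a finite sequence of clock steps, keys, and gates.

**Proposition 9 (exact routines).** For every real $2m\times2m$ matrix $M$ with $\det M\ge0$, some routine maps $(0,z)$ to $(0,Mz)$ for all $z$.

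*Proof.* Fix a unit vector $e\in\mathbb R^{2m}$ and a number $\gamma\ge0$. The following routine multiplies the component $\alpha e$ of $z$ by $\gamma$ and leaves its orthogonal complement unchanged. The clock is zero except in step 2.

1. Erase fully along $(e-u)/\sqrt2$ and then along $e$. The component becomes $\alpha u/2$.
2. Transport and erase fully along $u^\perp$, $j$ times, where $\lambda^j\ge4\gamma$. It becomes $\alpha\lambda^ju/2$.
3. Erase fully along $(e-u)/\sqrt2$ and then along $u$. It becomes $\alpha\lambda^je/4$.
4. Erase along $e$ with gate $1-4\gamma/\lambda^j$. It becomes $\alpha\gamma e$.

Applying this along an eigenbasis realizes any positive semidefinite matrix.

Every matrix of positive determinant is a product of positive definite matrices (Ballantine, 1968). For completeness, such a matrix is a product of elementary shears and positive diagonal matrices. A shear is a product of a positive diagonal matrix and a diagonalizable matrix $WDW^{-1}$ with positive eigenvalues, and

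$$WDW^{-1}=(WDW^\top)(WW^\top)^{-1}.$$

Finally, a singular matrix has the form $M_1\Pi M_2$, with $M_1,M_2$ invertible and $\Pi$ a singular orthogonal projection. A reflection in a direction of $\ker\Pi$ can be absorbed into either factor to make both determinants positive. Composing routines proves the claim. □

### C.2 Proof of Theorem 3

Choose $2m>|Q|$ and represent automaton states by basis vectors of $\mathbb R^{2m}$. Each map $Q\to Q$, padded with zeros, is a singular matrix and has a routine. There are finitely many such maps. Add idle steps so that all routines have the same length $b$, and divide the stream into blocks of length $b$.

The first layer uses two circular heads. One counts time modulo $b$. The other stores the last $2b$ tokens, using the write operation from Theorem 1, part 3, with a distinct nonzero value for each token. The layer thus knows the position within the current block, the tokens of that block so far, and the whole preceding block.

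The second layer is the head of Appendix C.1, initialized to the vector of the starting state. It is idle during the first block. During each later block, it executes the routine for the preceding block, one step per token. By induction, when a routine ends, the head holds the automaton state reached after that preceding block.

At any time, the output map can complete the known routine on the current head state and then apply the tokens of the current block. This gives the current automaton state and its label.

The network reaches only finitely many states. It is therefore bounded, and all its tokenwise maps extend to Lipschitz maps with the required ranges. One generic fixed query per head distinguishes that head's reachable states, so the usual query readout suffices. □

### C.3 Proof of Corollary 4

**Sufficiency.** Case 1 follows from the bounded construction in Theorem 1, and case 3 is Theorem 3.

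For case 2, we use the theorem of Krohn and Rhodes (1965). An automaton whose transition monoid has only solvable subgroups is simulated by a finite cascade of cyclic counters and automata whose transitions are identities or resets. Each component is driven by the token and the previous states of earlier components.

A circular head implements a counter, and an event log implements an identity-reset automaton. Both can emit their current and previous states. One bounded layer per component therefore suffices.

**Necessity.** Suppose a bounded $L$-layer network without expansive oscillators solves a task. Let $G$ be a nontrivial subgroup of the transition monoid, with identity element $e$. The group $G$ acts faithfully on $Qe$. Choose a nonempty word $w_g$ representing each $g\in G$, and fix $q\in Qe$. Feed the network a word reaching $q$, followed by $w_{x_1}w_{x_2}\cdots$, with the $x_t$ independent and uniform in $G$.

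Apply Appendices B.1 and B.2 with time measured in blocks. The coefficients inside a block are continuous functions of its label and the lower layers' states at its start. They are therefore $\mathcal F_{\ell-1}$-measurable, and both propositions hold with the same proofs. The conditional law of $g_0$ given $\mathcal F_L$ is left $G^{(L)}$-invariant.

Call the last token together with the layer states a *configuration*. For each automaton state, take the closure of the reachable configurations associated with it. These closed sets are disjoint: a fixed suffix distinguishes any two automaton states, and the output after that suffix is continuous in the configuration. In the stationary limit, the configuration at time zero lies in the set for $qg_0$. Hence $qg_0$ is $\mathcal F_L$-measurable.

The invariance now forces $qhg_0=qg_0$ for every $h\in G^{(L)}$, and so $qh=q$. Since $q\in Qe$ was arbitrary, $G^{(L)}$ is trivial. The task is solvable.

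If the network also has no circular oscillators, the conditional law is invariant under all of $G$. The same argument makes $G$ trivial, so the task is aperiodic. □
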